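\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\KL}[2]{\operatorname{KL}(#1\Vert#2)}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\RegM}{\operatorname{Reg}_{\mathrm{MOD}}}

\title{A Supermajority Threshold for\\ Token-Level Multi-Objective Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-objective decoding (MOD) merges language models aligned to different rewards by mixing their logits. Its optimality guarantees concern whole responses, but it runs one token at a time. We determine when token-level sampling meets a weak requirement: if the rewards agree within $\eta$ on every response, the loss in the regularized objective should vanish with $\eta$, uniformly over the response length and the regularization strength $\beta$. Assume exactly optimal Reverse-KL base policies, positive weights $w$, and pairwise logit differences that vary by at most $\delta$ at each prefix. We prove that the requirement holds \textbf{if and only if}
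\[
\max_i w_i>\tau(\delta):=\frac1\delta\log\frac{e^\delta-1}{\delta},
\]
a threshold that always exceeds $1/2$. Above, at and below it, the worst-case KL regret is linear, quadratic and exponential in $\eta/\beta$, with exact leading constants in the first two cases. Below it, there are rewards in $[0,1]$ for which the reference and all base policies earn at least $1-2\eta$ on every objective, while MOD earns at most $2\eta$. More generally, we characterize all rules that meet the requirement using only the base policies' current next-token distributions. No symmetric rule does. For MOD under Forward KL and $\alpha$-divergences, the reward collapse occurs at every positive weighting.
\end{abstract}

\section{Introduction}
Users of a language model weigh helpfulness, safety and other objectives differently, and training a model for each weighting is expensive. Shi et al.~\cite{mod} proposed multi-objective decoding (MOD), which trains one policy per objective and combines them during generation. They showed that a barrier regularizer is necessary for such merging, and that a strong barrier gives the optimal merged policy in closed form. Under Reverse KL-divergence it is the weighted geometric mean of the base policies.

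That mean is taken over complete responses. The algorithm takes it over next tokens, as do several related decoders~\cite{dera,proxy,poem}, and Shi et al.\ list this step as a limitation. The resulting error has been bounded by divergences accumulated along the response~\cite{haarnoja,hunt}. It is $O(\delta^4)$ for $\delta$-perturbations of a fixed policy on a fixed response tree~\cite{mh}. These results suggest that similar policies merge well, but they do not say what happens uniformly over response lengths.

We therefore ask: \emph{if the objectives nearly agree on every response, and the base policies are close at every token, for which weightings is token-level decoding nearly optimal?} We call such a decoder \textbf{stable}. This is a low bar, since sampling from any one base policy clears it. Yet MOD clears it only when one objective holds a supermajority of the weight. In particular, equal weights are unstable at every positive level of token-level closeness. Table~\ref{tab:summary} lists the outcomes.

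\begin{table}[ht]
\centering
\caption{Token-level sampling with positive weights and exactly optimal, $\delta$-close base policies. The rewards agree within $\eta$, and $B=\eta/\beta\to\infty$ with $w,\delta$ fixed. The constants are given in Theorem~\ref{thm:main}.}
\label{tab:summary}
\smallskip
\begin{tabular}{llll}
\toprule
Regularizer & Weights & Worst-case KL regret & Outcome\\
\midrule
Reverse KL & $\max_i w_i>\tau(\delta)$ & $(2\kappa_1+o(1))B$ & stable\\
Reverse KL & $\max_i w_i=\tau(\delta)$ & $(4\kappa_2+o(1))B^2$ & unstable\\
Reverse KL & $\max_i w_i<\tau(\delta)$ & $e^{\Theta(B)}$ & reward collapse\\
Forward KL, $\alpha$-divergence & any & --- & reward collapse\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Contributions.}
\begin{itemize}[leftmargin=2em,itemsep=0em]
\item We give a necessary and sufficient condition for the stability of any memoryless pooling rule, with no continuity assumption. The worst-case regret of such a rule is either $O(B)$ or $\Omega(B^2)$. See Section~\ref{sec:criterion}.
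\item We find the exact threshold of MOD for every number of objectives and every $\delta>0$. We obtain the leading constants of the linear and quadratic regimes. The exponent of the exponential regime is exact for two objectives and for equal weights, and is within a factor of two otherwise. See Section~\ref{sec:main}.
\item We show that symmetric memoryless rules are unstable, treat negative weights, and prove that MOD under Forward KL or an $\alpha$-divergence is unstable for all positive weights. Given a bound on $B$, one running counter makes Reverse-KL MOD stable for all positive weights. See Section~\ref{sec:further}.
\end{itemize}

\section{Preliminaries}
\textbf{Aligned base policies.} We fix a prompt and omit it. Responses form a finite prefix-free set $\mathcal Y$ of strings. For a policy $\pi$, we write $\pi(h)$ for the probability of a prefix $h$ and $\pi(\cdot|h)$ for the distribution over its allowed next tokens. An \emph{instance} consists of $\mathcal Y$, a positive reference policy $\piref$, a parameter $\beta>0$ and rewards $\mathcal R_1,\dots,\mathcal R_M:\mathcal Y\to[0,1]$, where $M\ge2$. Except in Section~\ref{sec:alpha}, the regularizer is Reverse KL and the base policies are the exact optima $\pi_i\propto\piref\,e^{\mathcal R_i/\beta}$. For real weights with $\sum_iw_i=1$, the objective
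\[
J(\pi)=\E_\pi\sum_iw_i\mathcal R_i-\beta\KL{\pi}{\piref}
\]
is maximized by $\pi^\star=Z^{-1}\prod_i\pi_i^{w_i}$, where $Z$ normalizes. The \emph{loss} of a policy $q$ is $J(\pi^\star)-J(q)=\beta\Reg(q)$, where $\Reg(q):=\KL{q}{\pi^\star}$. This regret is the quantity $V^\star-V$ of~\cite[Section~5.3]{mod}.

\medskip\noindent\textbf{Agreement on responses.} The \emph{conflict} of an instance is $\max_{y,i,j}|\mathcal R_i(y)-\mathcal R_j(y)|$. Positive policies have \emph{spread at most $B$} if, for some constants $b_i$, the functions $x_i=\log\pi_i+b_i$ satisfy $|x_i(y)-x_j(y)|\le B$ for all $y,i,j$. Summing over continuations extends this bound to prefixes.

Conflict at most $\eta$ implies spread at most $\eta/\beta$. Conversely, take policies with spread at most $B$, any $\eta\in(0,1]$ and any $\mathcal R_0:\mathcal Y\to[0,1-\eta]$. They are the base policies of the instance
\begin{equation}\label{eq:realize}
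\beta=\frac\eta B,\qquad
\mathcal R_i=\mathcal R_0+\beta\big(x_i-\min_jx_j\big),\qquad
\piref\propto\exp\big(\min_jx_j-\mathcal R_0/\beta\big),
\end{equation}
whose conflict is at most $\eta$.

\medskip\noindent\textbf{Agreement on tokens.} A \emph{profile} $p=(p_1,\dots,p_M)$ is a tuple of positive distributions on a common finite alphabet. The \emph{oscillation} of a function is its maximum minus its minimum. A profile is \emph{$\delta$-close} if every $\log(p_i/p_j)$ has oscillation at most $\delta$. This implies $|\log(p_i/p_j)|\le\delta$. Base policies are $\delta$-close if their next-token profile is $\delta$-close at every prefix.

\medskip\noindent\textbf{Formal problem formulation.} A \emph{memoryless rule} $\Phi$ maps each profile to a distribution on its alphabet. It generates the policy $q(\cdot|h)=\Phi(\pi_1(\cdot|h),\dots,\pi_M(\cdot|h))$. By MOD we mean the rule $\Phi(p)\propto\prod_ip_i^{w_i}$, which samples from the mixed logits. Remark~\ref{rem:greedy} addresses greedy decoding. Let $\Reg_\Phi(B,\delta)$ be the supremum of $\Reg(q)$ over all $\mathcal Y$ and all $\delta$-close base policies with spread at most $B$.

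\begin{definition}[Stability and collapse]
Fix $w$ and $\delta>0$, and consider instances with $\delta$-close base policies and conflict at most $\eta$. A decoder is \emph{stable} if its supremum loss over these instances tends to $0$ as $\eta\to0$. It \emph{collapses} if, for every small enough $\eta$, there is such an instance in which $\piref$ and all base policies have expected reward at least $1-2\eta$ on every objective, while the decoder has at most $2\eta$ on every objective.
\end{definition}

By Eq.~\eqref{eq:realize}, the supremum loss of $\Phi$ equals $\eta\sup_{B>0}\Reg_\Phi(B,\delta)/B$. So $\Phi$ is stable exactly when its regret is at most a constant times $B$. Throughout, $c$ and $C$ denote positive constants that may depend on $w$, $\delta$ and the decoder, but not on $B$ or the response length.

\section{Main Result: The Supermajority Threshold}
\subsection{Warm-up: outvoting the objectives in turn}
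We begin with the intuition. Take three equally weighted objectives. Suppose $\pi_1$ proposes a next-token distribution $P$, and the other two propose a nearby $Q$. MOD lands closer to $Q$, so its text gradually becomes less likely under $\pi_1$ than under the others. This cannot go on for long, because the spread bounds all likelihood ratios.

Now let $\pi_2$ be outvoted for a while, and then $\pi_3$. The likelihood ratios return to their starting values, so the cycle can repeat. Each cycle makes the text less typical of \emph{all three} policies. MOD eventually reaches responses that the base policies almost never generate, and these may have low reward on every objective. To stop the cycle, some objective must be impossible to outvote. A bare majority is not enough, because of rare tokens on which the logits differ by the full amount $\delta$.

\subsection{Towards the threshold: a criterion for all memoryless rules}\label{sec:criterion}
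For a rule $\Phi$ and a profile $p$, let $k(p)=\big(\KL{\Phi(p)}{p_i}\big)_{i=1}^M$. Define
\[
\mathcal C_\delta(\Phi)=\overline{\operatorname{conv}}\left\{\frac{k(p)}{\|k(p)\|_1}:\ p\text{ is $\delta$-close},\ k(p)\ne0\right\}\subseteq\Delta^{M-1},
\]
where $\Delta^{M-1}$ is the probability simplex. This set records how the rule can divide its departure from the base policies among them. Stability depends on whether it contains the even split $\bar e=(1/M,\dots,1/M)$. The proof is in Appendix~\ref{app:criterion}.

\begin{theorem}[Stability criterion]\label{thm:criterion}
Fix $\delta>0$, real weights $w$ summing to one, and a memoryless rule $\Phi$.
\begin{enumerate}[label=(\alph*),itemsep=0em]
\item If $\bar e\notin\mathcal C_\delta(\Phi)$, then $\Reg_\Phi(B,\delta)\le CB$ for all $B>0$, and $\Phi$ is stable.
\item If $\bar e\in\mathcal C_\delta(\Phi)$, then $\Reg_\Phi(B,\delta)\ge cB^2$ for large $B$, and $\Phi$ is not stable.
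\item If $\mathcal C_\delta(\Phi)$ contains a neighborhood of $\bar e$ in $\Delta^{M-1}$, then $\Reg_\Phi(B,\delta)\ge e^{cB}$ for large $B$. Moreover, $\Phi$ collapses on instances with responses of length $O(\eta^{-1}\log(1/\eta))$.
\end{enumerate}
\end{theorem}

\begin{remark}[Greedy decoding]\label{rem:greedy}
The implementation in~\cite{mod} picks the highest-scoring token. This rule is memoryless and is never stable, since a profile of identical nondegenerate distributions already gives $k(p)\propto\bar e$. That failure has nothing to do with merging. We study sampling because it is exact when the base policies coincide.
\end{remark}

\subsection{Main theorem: the threshold and the three regimes}\label{sec:main}
Let
\[
H(t)=1-t+te^\delta-e^{\delta t}.
\]
This function is strictly concave, vanishes at $0$ and $1$, and is maximized at $\tau=\tau(\delta)\in(1/2,1)$. When $w_i<\tau$, let $\lambda_i\in(0,1-w_i)$ be the unique positive solution of $H(w_i+\lambda_i)=H(w_i)$. A larger weight has a smaller $\lambda_i$.

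\begin{theorem}[Supermajority threshold]\label{thm:main}
Fix $\delta>0$ and weights $w_1\ge\dots\ge w_M>0$ summing to one. MOD is stable if and only if $w_1>\tau$. More precisely, as $B\to\infty$:
\begin{enumerate}[label=(\roman*),itemsep=0.2em]
\item If $w_1>\tau$, then $\RegM(B,\delta)=(2\kappa_1+o(1))B$, where $\kappa_1=H(w_1)/|H'(w_1)|$. The upper bound $2\kappa_1B$ holds for every $B$, so the loss is at most $2\kappa_1\eta$.
\item If $w_1=\tau$, then $\RegM(B,\delta)=(4\kappa_2+o(1))B^2$, where $\kappa_2=H(\tau)/|H''(\tau)|$.
\item If $w_1<\tau$, then MOD collapses, and $ce^{\gamma_-B}\le\RegM(B,\delta)\le Ce^{\gamma_+B}$, where
\[
\gamma_-=\frac{2\lambda_1\lambda_2}{\lambda_1+\lambda_2},\qquad
\gamma_+=\min\left\{2\lambda_1,\ \frac{\sum_iw_i(1-w_i)}{\sum_iw_i(1-w_i)/\lambda_i}\right\}.
\]
We always have $\gamma_+\le2\gamma_-$, and $\gamma_+=\gamma_-$ if $M=2$ or all weights are equal.
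\end{enumerate}
The lower bounds use an alphabet of two tokens.
\end{theorem}

Appendix~\ref{app:upper} proves the upper bounds and Appendix~\ref{app:lower} the lower bounds.

\begin{remark}[Size of the threshold]
For small $\delta$ we have $\tau=1/2+\delta/24+O(\delta^3)$, and $\tau\to1$ as $\delta\to\infty$. For example, $\tau(1)\approx0.54$ and $\tau(8)\approx0.74$. Among the weightings tested in~\cite{mod}, $(0.75,0.1,0.15)$ is stable for $\delta\le8$, while $(0.33,0.33,0.34)$ is unstable for every $\delta>0$. These are worst-case statements, not predictions about the models tested there.
\end{remark}

\begin{remark}[Two objectives versus three]
With equal weights, the exponent tends to $1-2/M$ as $\delta\to0$. For two objectives, making the policies closer at each token therefore drives the exponent to zero. For three or more it does not.
\end{remark}

\section{Further Theoretical Analysis}\label{sec:further}
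The proofs for this section are in Appendix~\ref{app:further}.

\subsection{Failures of other pooling rules}
One might hope to remove the threshold by averaging in another way. Say that $\Phi$ has \emph{first-order weights} $v$, with $\sum_iv_i=1$, if $\Phi(p)=\sum_iv_ip_i+o(\varepsilon)$ whenever $p_i=(\frac13,\frac13,\frac13)+\varepsilon a_i$ for fixed zero-sum vectors $a_i$. Logit mixing, probability averaging and normalized power means all have their own weights as first-order weights.

\begin{corollary}\label{cor:rules}
Fix $\delta>0$ and real weights $w$ summing to one.
\begin{enumerate}[label=(\alph*),itemsep=0em]
\item No memoryless rule that is invariant under permutations of the base policies is stable.
\item Every stable memoryless rule has an index $i$ that cannot be outvoted. That is, on every $\delta$-close profile with $p_i=P$ and $p_j=Q\ne P$ for all $j\ne i$, we have $\KL{\Phi(p)}{P}<\KL{\Phi(p)}{Q}$.
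\item A memoryless rule with first-order weights $v$ collapses if $2\max_i|v_i|<\|v\|_1$.
\item MOD with real weights is stable if $w_1>e^{\delta\|w\|_1}\sum_{j\ge2}|w_j|$.
\end{enumerate}
\end{corollary}

\begin{remark}[Negative weights]
Part (c) applies when the absolute weights are the side lengths of a nondegenerate polygon, and part (d) is a converse for small $\delta$. The extrapolation $(2,-1)$ used in~\cite{mod} is stable for small $\delta$. The pattern $(1,1,-1)$ of proxy-tuning~\cite{proxy} collapses for every $\delta>0$.
\end{remark}

\subsection{Beyond Reverse KL-divergence}\label{sec:alpha}
Now replace the KL penalty by $\E_{\piref}f(\pi/\piref)$, where $f(1)=0$ and $f'(u)=(1-u^{-\alpha})/\alpha$. This is the $\alpha$-divergence for $0<\alpha<1$ and Forward KL for $\alpha=1$~\cite{fdpo,mod}. Sampling in proportion to the token scores of~\cite[Section~3.3]{mod} gives
\begin{equation}\label{eq:alpha}
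q(s|h)\propto\Big(\sum_iw_i\,\pi_i(hs)^{-\alpha}\Big)^{-1/\alpha}.
\end{equation}
This rule uses prefix probabilities, so it is not memoryless. It shifts weight away from whichever policy currently assigns the prefix the highest probability. As a result, any objective can be outvoted.

\begin{theorem}[No stable positive weighting]\label{thm:alpha}
For every $\alpha\in(0,1]$, every $\delta>0$ and all positive weights, the decoder~\eqref{eq:alpha} collapses, with base policies that are exactly optimal for this regularizer.
\end{theorem}

Thus a barrier makes the optimal merged policy identifiable~\cite{mod}, but it does not ensure that token-level decoding retains any fixed fraction of the reward.

\subsection{Restoring stability with one counter}
We return to Reverse KL and positive weights. At each prefix, MOD already computes
\[
d(h)=-\log\sum_s\prod_i\pi_i(s|h)^{w_i}\ \ge0 .
\]
\emph{Guarded MOD} adds these values as it generates. At the first prefix where the total, including the current term, exceeds $4B$, it switches to $\pi_1$ for the rest of the response.

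\begin{proposition}\label{prop:guard}
Let the weights be positive and the spread be at most $B$. The regret of guarded MOD is at most $6B$. If $B\ge1$, it is also at most twice the regret of MOD on the same instance.
\end{proposition}

With $B=\eta/\beta$ the loss is at most $6\eta$. This needs no closeness assumption and no extra model calls.

\section{Related Work}
\textbf{Decoding-time composition.} Logit arithmetic underlies MOD~\cite{mod}, DeRa~\cite{dera}, proxy-tuning~\cite{proxy} and PoEM~\cite{poem}. The error bound of~\cite{mod} treats imperfect base policies combined over whole responses. We treat perfect base policies combined token by token. Chow et al.~\cite{spectral} bound the error of logit mixtures under linear-representation assumptions.

\medskip\noindent\textbf{Error of local normalization.} Haarnoja et al.~\cite{haarnoja} bound the loss from averaging soft $Q$-functions by accumulated R\'enyi divergences, and Hunt et al.~\cite{hunt} derive the exact correction. The closest work on language models is by Kurennoy et al.~\cite{mh}. They state the normalizer identity behind Eq.~\eqref{eq:identity} and prove the fixed-tree $O(\delta^4)$ expansion. They also give an example whose error grows linearly with the length, but its spread grows linearly too. Their correction, and that of Chan et al.~\cite{smc}, uses several sampled continuations. We instead fix the spread and determine how much error can accumulate at any length. To our knowledge, the threshold on the weights and the criterion for general rules are new.

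\medskip\noindent\textbf{Tools and analogies.} The construction in Theorem~\ref{thm:criterion} steers a vector as in Blackwell's approachability argument~\cite{blackwell}, and its escape estimate follows Hajek's drift method~\cite{hajek}. The third-derivative inequality in Lemma~\ref{lem:step} is generalized self-concordance in the sense of Bach~\cite{bach}. The number $\tau(\delta)$ is the optimal Chernoff parameter for two Poisson laws whose rates have ratio $e^\delta$. Corollary~\ref{cor:rules}(b) resembles the dictatorship theorems for opinion pools surveyed in~\cite{genest}, which start from exact consistency axioms.

\section{Conclusion}
With positive weights and $\delta$-close base policies, token-level MOD under Reverse KL is stable exactly when one weight exceeds $\tau(\delta)$. Every stable memoryless rule must let some objective prevail against all the others. A running counter avoids this restriction.

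Our results have limitations. 1) They are worst-case results for tabular policies, and we do not show that trained models contain these cycles. 2) For three or more unequal weights, the exponent in Theorem~\ref{thm:main}(iii) is determined only within a factor of two. 3) We do not find the exact threshold for negative weights at fixed $\delta$, and we do not treat the Jensen--Shannon or Jeffreys regularizers.

\appendix
\section{Omitted Proofs}
Sums over $h$ run over the proper prefixes of the generated response. Expectations are under the decoder unless stated otherwise, and one-step expectations are conditional on the current prefix.

\subsection{Proof of Theorem~\ref{thm:criterion}}\label{app:criterion}
Let $K_i=\KL{q}{\pi_i}$, and let $p_h$ be the profile at $h$. The chain rule gives $K=\E\sum_hk(p_h)$. Spread at most $B$ gives $|x_i-\langle w,x\rangle|\le\|w\|_1B$, so $\log(\pi_i/\pi^\star)$ has oscillation at most $2\|w\|_1B$. A log-ratio of two probability distributions is bounded in absolute value by its oscillation. Hence
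\begin{equation}\label{eq:compare}
|\Reg(q)-K_i|\le2\|w\|_1B\qquad\text{for all }i.
\end{equation}

\noindent\textbf{Part (a).} Strict separation gives a zero-sum vector $u$ with
\begin{equation}\label{eq:separate}
\langle u,k(p)\rangle\ge\|k(p)\|_1\qquad\text{for every $\delta$-close }p.
\end{equation}
Summing along the response and using Eq.~\eqref{eq:compare},
\[
\|K\|_1\le\langle u,K\rangle=\sum_iu_i\big(K_i-\Reg(q)\big)\le2\|u\|_1\|w\|_1B.
\]
A second use of Eq.~\eqref{eq:compare} gives $\Reg(q)\le CB$.

\medskip\noindent\textbf{A construction for (b) and (c).} Let $\mathcal F$ be a finite set of $\delta$-close profiles with $k_0:=\min_{p\in\mathcal F}\|k(p)\|_1>0$. Put $\sigma=\delta\sqrt M$ and $L=B/2-\sigma$, and fix a depth $T$. We grow the response tree from the root. Let $X(h)$ be the orthogonal projection of $(\log\pi_i(h))_i$ onto the zero-sum subspace, and let $|\cdot|$ be the Euclidean norm. If $|X(h)|\ge L$, the response ends, and we call this an \emph{exit}. It also ends at depth $T$. Otherwise we assign to $h$ a profile in $\mathcal F$ that depends on $X(h)$ as specified below.

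The increment $\xi$ of $X$ is the projection of $(\log p_i(s))_i$, where $s\sim\Phi(p)$. Therefore
\[
|\xi|\le\sigma,\qquad \E\langle X,\xi\rangle=-\langle X,k(p)\rangle .
\]
We have $|X|\le B/2$ throughout, so the spread is at most $B$, with all $b_i=0$.

\medskip\noindent\textbf{Part (b).} We first show that $\E|\xi|^2\le C_1\|k(p)\|_1$, where $C_1$ depends only on $M$ and $\delta$. Let $a_i=\log(p_i/\Phi(p))$ on the support of $\Phi(p)$. Since $\E e^{a_i}\le1$,
\[
k_i(p)\ge\E[e^{a_i}-1-a_i]\ge\tfrac13\E\min\{a_i^2,1\}.
\]
Since $|a_i-a_j|\le\delta$, we also have
\[
|a_i-a_j|\le\max\{1,\delta\}\big(\min\{|a_i|,1\}+\min\{|a_j|,1\}\big).
\]
The claim follows because $\xi_i=M^{-1}\sum_j(a_i-a_j)$.

As $\bar e\in\mathcal C_\delta(\Phi)$, we can choose $\mathcal F$ so that a convex combination of its normalized vectors $k(p)/\|k(p)\|_1$ lies within $1/B$ of $\bar e$. For every zero-sum $X$, some $p\in\mathcal F$ then satisfies $\langle X,k(p)\rangle\ge-|X|\,\|k(p)\|_1/B$. Assign this profile. The expected one-step increase of $|X|^2$ is at most $(1+C_1)\|k(p)\|_1$. Thus
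\[
L^2\Pr(\text{exit})\le(1+C_1)\|K\|_1,\qquad k_0T\Pr(\text{no exit})\le\|K\|_1.
\]
One of the two probabilities is at least $1/2$. Taking $T\ge L^2/k_0$ gives $\|K\|_1\ge L^2/(2+2C_1)$, and Eq.~\eqref{eq:compare} proves (b).

\medskip\noindent\textbf{Part (c): regret.} A convex set in finite dimension has the same interior as its closure. So we can fix $\mathcal F$ and $\rho>0$, independent of $B$, such that every zero-sum $X$ has some $p\in\mathcal F$ with $\langle X,k(p)\rangle\ge\rho|X|$. Assign this profile. For $X\neq0$,
\[
|X+\xi|\le|X|+\frac{\langle X,\xi\rangle}{|X|}+\frac{\sigma^2}{2|X|}.
\]
When $|X|\ge\sigma^2/\rho$, the increment of $|X|$ thus has mean at most $-\rho/2$ and absolute value at most $\sigma$. Put $\theta=\min\{1/\sigma,\rho/(2\sigma^2)\}$. Since $e^t\le1+t+t^2$ for $|t|\le1$, the quantity $e^{\theta|X|}$ does not increase in expectation in this region. When $|X|<\sigma^2/\rho$, it increases by at most a constant. Markov's inequality gives
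\begin{equation}\label{eq:exit}
\Pr(\text{exit})\le(1+CT)e^{-\theta L}.
\end{equation}
For $T=\lfloor e^{\theta B/4}\rfloor$ and large $B$, this is at most $1/2$. Then $\|K\|_1\ge k_0T/2$, and Eq.~\eqref{eq:compare} gives the exponential bound.

\medskip\noindent\textbf{Part (c): collapse.} Put $a=k_0/(2M)$, and use the same construction with
\[
B=\frac6\theta\log\frac1\eta,\qquad T=\Big\lceil\frac{4B}{a\eta}\Big\rceil .
\]
Let $V(h)=\log q(h)-M^{-1}\sum_i\log\pi_i(h)$. Its increments under $q$ are bounded, because $\mathcal F$ is finite. Their conditional means are $\|k(p_h)\|_1/M\ge2a$. Let $E$ be the set of responses of length $T$ with $V(y)\ge aT$. Eq.~\eqref{eq:exit}, together with Chebyshev's inequality for the martingale part of $V$, gives
\[
q(E^c)\le(1+CT)e^{-\theta L}+C/T=o(\eta).
\]
On $E$ we have $\pi_i(y)\le e^B\prod_j\pi_j(y)^{1/M}\le e^{B-aT}q(y)$. Hence $\pi_i(E)\le e^{-3B/\eta}$.

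Realize these policies by Eq.~\eqref{eq:realize} with $\mathcal R_0=(1-\eta)\mathbf 1_{E^c}$. Every reward is at most $\eta$ on $E$ and at least $1-\eta$ outside $E$. Since $e^{-B}\pi_1\le\min_j\pi_j\le\pi_1$,
\[
\piref(E)\le\frac{e^{B/\eta}\,\pi_1(E)}{e^{-B}\,\pi_1(E^c)}\le2e^{-B/\eta}.
\]
For small $\eta$, each of $q(E^c)$, $\pi_i(E)$ and $\piref(E)$ is at most $\eta$. This proves the collapse. \qed

\subsection{Upper bounds in Theorem~\ref{thm:main}}\label{app:upper}
For MOD, $q(y)=\prod_i\pi_i(y)^{w_i}\exp\big(\sum_hd(h)\big)$. Writing $\mathcal W=\E\sum_hd(h)$, we get
\begin{equation}\label{eq:identity}
\Reg(q)=\mathcal W+\log Z,\qquad -B\le\log Z\le0 .
\end{equation}
The bound $Z\le1$ is the AM--GM inequality. For the lower bound, sum $e^{x_i(y)}\le e^{B+\langle w,x(y)\rangle}$ over $y$, for an index $i$ with $b_i\ge\langle w,b\rangle$.

We track the lead of objective $i$ over the others,
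\[
D_i(h)=\frac{x_i(h)-\langle w,x(h)\rangle}{1-w_i}\in[-B,B].
\]
At a prefix with profile $p$, its increment is $\xi_i=\sum_{j\ne i}\frac{w_j}{1-w_i}\log(p_i/p_j)$, so $|\xi_i|\le\delta$. The next lemma compares this increment with $d=d(h)$, uniformly over alphabets and profiles.

\begin{lemma}[One-step comparison]\label{lem:step}
For every $\delta$-close profile, every $i$ and every $\lambda\in[0,1-w_i]$,
\[
\log\E e^{\lambda\xi_i}\ge d\left(1-\frac{H(w_i+\lambda)}{H(w_i)}\right).
\]
\end{lemma}

\begin{proof}
Write $a=w_i$ and $P=p_i$. By AM--GM, $\prod_{j\ne i}p_j^{w_j/(1-a)}=e^{-g}Q$ for a distribution $Q$ and some $g\ge0$. The function $\zeta=\log(P/Q)$ has oscillation at most $\delta$. Let $F(t)=\log\sum_sP(s)^tQ(s)^{1-t}$. Then $F(0)=F(1)=0$, and
\begin{equation}\label{eq:split}
d=-F(a)+(1-a)g,\qquad \log\E e^{\lambda\xi_i}=F(a+\lambda)-F(a)+\lambda g.
\end{equation}
The derivatives $F''$ and $F'''$ are the second and third central moments of $\zeta$ under a tilted distribution. Hence $|F'''|\le\delta F''$, and $e^{-\delta t}F''(t)$ is nonincreasing.

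Put $G=F-\frac{F(a)}{H(a)}H$. It vanishes at $0$, $a$ and $1$. Since $H''(t)=-\delta^2e^{\delta t}$, the function $e^{-\delta t}G''(t)$ is also nonincreasing. We claim that $G\ge0$ on $[a,1]$. If $G(t)<0$ for some $t\in(a,1)$, the mean value theorem gives points $s_0<a<s_1<t<s_2$ with $G'(s_0)=0$, $G'(s_1)<0$ and $G'(s_2)>0$. Then $G''$ is negative at one point and positive at a later one, a contradiction.

Let $\chi=1-H(a+\lambda)/H(a)$. The inequality $G(a+\lambda)\ge0$ says that $F(a+\lambda)-F(a)\ge-F(a)\chi$. Concavity of $H$ and $H(1)=0$ give $\chi\le\lambda/(1-a)$, so $\lambda g\ge(1-a)g\chi$. Add these two inequalities and use Eq.~\eqref{eq:split}.
\end{proof}

By Eq.~\eqref{eq:identity}, it suffices to bound $\mathcal W$.

\medskip\noindent\textbf{Case (i).} Divide Lemma~\ref{lem:step} by $\lambda$ and let $\lambda\downarrow0$. This gives $\E\xi_1\ge d/\kappa_1$. The total change of $D_1$ is at most $2B$, so $\mathcal W\le2\kappa_1B$.

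\medskip\noindent\textbf{Case (ii).} The same limit gives $\E\xi_1\ge0$. So $(D_1+B)^2$ increases in expectation by at least $\E\xi_1^2$ at each step, and $\E\sum_h\xi_1^2\le4B^2$. Since $|H''|$ is increasing, $1-H(\tau+\lambda)/H(\tau)\ge\lambda^2/(2\kappa_2)$. Lemma~\ref{lem:step} and Taylor's theorem now give
\[
\frac{\lambda^2d}{2\kappa_2}\le\E e^{\lambda\xi_1}-1\le\lambda\,\E\xi_1+\frac{\lambda^2e^{\lambda\delta}}2\,\E\xi_1^2 .
\]
Summing along the response yields $\mathcal W\le4\kappa_2B/\lambda+4\kappa_2e^{\lambda\delta}B^2$. Take $\lambda=B^{-1/2}$.

\medskip\noindent\textbf{Case (iii).} Define $U_i=\exp\big(\lambda_i(D_i-B)+\gamma_+B\big)\le e^{\gamma_+B}$. At every prefix, some $U_i$ is at least $1$. If $\gamma_+=2\lambda_1$, this holds for $i=1$. Otherwise, suppose that all $U_i<1$, so that $B-D_i>\gamma_+B/\lambda_i$ for all $i$. Average these inequalities with weights proportional to $w_i(1-w_i)$. Since $\sum_iw_i(1-w_i)D_i=0$, we get $B>B$, which is false.

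One step multiplies $U_i$ by $Y_i=e^{\lambda_i\xi_i}$, and $\E Y_i\ge1$ by Lemma~\ref{lem:step}. Let $\varphi(u)=u-\log(1+u)$, which is nonnegative and convex on $(-1,\infty)$. With $\vartheta=U_i/(1+U_i)$,
\[
\varphi(U_iY_i)-\varphi(U_i)=U_i\vartheta\,(Y_i-1)+\varphi\big(\vartheta(Y_i-1)\big).
\]
Both terms have nonnegative expectation for every $i$. If $U_i\ge1$, then $\vartheta\ge1/2$. The first term then has expectation at least $\frac{\lambda_i}2(\E\xi_i)^+$. The second has expectation at least $\E\varphi((Y_i-1)/2)\ge c\,\E\xi_i^2$, because $|\xi_i|\le\delta$. On the other hand, Eq.~\eqref{eq:split} at $\lambda=1-w_i$ gives
\[
d=\log\E e^{(1-w_i)\xi_i}\le(\E\xi_i)^++e^\delta\,\E\xi_i^2 .
\]
So $\sum_i\varphi(U_i)$ increases in expectation by at least $c\,d$ at each step. It stays in $[0,Me^{\gamma_+B}]$, which gives $\mathcal W\le Ce^{\gamma_+B}$.

Finally, $\gamma_+\le2\lambda_1\le2\gamma_-$. The two equality cases follow by substitution. \qed

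\subsection{Lower bounds in Theorem~\ref{thm:main}}\label{app:lower}
\textbf{An extremal pair of coins.} For an integer $n\ge2$, let
\[
\varepsilon=\frac{e^{\delta/n}-1}{e^\delta-1},\qquad Q=(1-\varepsilon,\ \varepsilon),\qquad P=e^{-\delta/n}(1-\varepsilon,\ \varepsilon e^\delta).
\]
Both are distributions, and $\xi=\log(P/Q)$ takes the values $-\delta/n$ and $\delta-\delta/n$. Put
\[
F_n(t)=\log\sum_sP(s)^tQ(s)^{1-t}=\log\big(1+\varepsilon(e^{\delta t}-1)\big)-t\log\big(1+\varepsilon(e^\delta-1)\big).
\]
As $n\to\infty$, we have $F_n/\varepsilon\to-H$ in $C^2[0,1]$ and $n\varepsilon\to\delta/(e^\delta-1)$.

In an \emph{$i$-step}, policy $i$ uses $P$ and all other policies use $Q$. This profile is $\delta$-close. The step adds $\xi$ to $x_i$ relative to the other coordinates, and under MOD
\begin{equation}\label{eq:coin}
d=|F_n(w_i)|,\qquad\log\E e^{s\xi}=F_n(w_i+s)-F_n(w_i).
\end{equation}
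In each regret bound we fix $B$ first and then take $n$ large. We describe infinite trees. Cutting such a tree at depth $T$ preserves the spread bound, and the resulting values of $\mathcal W$ increase to that of the infinite tree as $T\to\infty$.

\medskip\noindent\textbf{Case (i).} Use only $1$-steps, with $b_1=-B+\sqrt B$ and $b_j=0$ for $j\ge2$. Let $S$ be the running sum of $\xi$. End the response at the first time $N$ that $S$ leaves $(-\sqrt B+\delta,\ 2B-\sqrt B-\delta)$. The spread is at most $B$.

For large $n$ we have $F_n(\tau)<F_n(w_1)$, so $e^{-(w_1-\tau)S}$ is a supermartingale by Eq.~\eqref{eq:coin}. The walk therefore leaves at the lower end with probability at most $e^{-(w_1-\tau)(\sqrt B-\delta)}$, and $\E S_N\ge(2-o(1))B$. Wald's identity gives
\[
\mathcal W=\frac{|F_n(w_1)|}{F_n'(w_1)}\,\E S_N,
\]
and the fraction tends to $\kappa_1$. Since $S\ge-\sqrt B$ throughout, every truncation has $Z=\E_{\pi_2}e^{w_1S}\ge e^{-\sqrt B}$. Eq.~\eqref{eq:identity} gives $\RegM(B,\delta)\ge(2\kappa_1-o(1))B$.

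\medskip\noindent\textbf{The cycle for cases (ii) and (iii).} Choose $b\in[0,B-3\delta]$, and set
\[
b_1=-b,\quad L_1=B+b-2\delta,\qquad b_j=0,\quad L_j=B-b-2\delta\quad(j\ge2).
\]
Run phases $1,2,\dots,M,1,2,\dots$ in order. Phase $i$ consists of $i$-steps and has its own running sum $S$, started at $0$. If $S$ reaches $-\delta$, the next phase begins. If $S\ge L_i$, the response ends. The walk lies on $(\delta/n)\mathbb Z$ and descends one site at a time, so it cannot skip $-\delta$. A complete cycle therefore restores all differences $x_i-x_j$.

The spread is at most $B$. During phase $1$, we have $x_1-x_j\in[-b-\delta,B-\delta]$, and the other coordinates are equal. During phase $i\ge2$, up to a common shift, $x_1=-b-\delta$, $x_i\in[-\delta,B-b-\delta]$, and the other coordinates are $-\delta$ or $0$.

Let $r_i$ be the probability that a given phase $i$ ends the response. Let $N$ be the length of the first phase. The expected number of cycles begun is at least $1/\sum_ir_i$, so
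\begin{equation}\label{eq:cycle}
\mathcal W\ge\frac{|F_n(w_1)|\,\E N}{\sum_ir_i}.
\end{equation}
Suppose $w_i<\tau$, and let $s=\lambda_i-1/B>0$. Then $H(w_i+s)>H(w_i)$, so for large $n$ the process $e^{sS}$ is a supermartingale during phase $i$. As $L_i\le2B$, this gives
\begin{equation}\label{eq:ruin}
r_i\le e^{2-\lambda_iL_i}.
\end{equation}

\noindent\textbf{Case (ii).} Take $b=B-\sqrt B$. For $j\ge2$ we have $w_j\le1-\tau<\tau$, so Eq.~\eqref{eq:ruin} gives $r_j\le Ce^{-c\sqrt B}$. In phase $1$, let $m=\E\xi$ and $v=\E\xi^2$. Since $H'(\tau)=0$, we have $m/v\to0$ and $|F_n(\tau)|/v\to\kappa_2$ as $n\to\infty$.

Let $A=S+\delta$. This process starts at $\delta$, stays in $[0,2B]$, and ends at $0$ or above $L_1$. Write $o_n(1)$ for a term that vanishes as $n\to\infty$ with $B$ fixed. Then
\[
\E A_N^2-\delta^2=\E\sum_{t<N}(2mA_t+v)=(1+o_n(1))\,v\,\E N .
\]
In particular $v\,\E N$ is bounded in $n$, so $\E A_N=\delta+m\,\E N=\delta+o_n(1)$. It follows that $r_1\le\delta/L_1+o_n(1)$ and $\E A_N^2\ge\delta L_1-o_n(1)$. Eq.~\eqref{eq:cycle} gives
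\[
\liminf_{n\to\infty}\mathcal W\ge\frac{\kappa_2(\delta L_1-\delta^2)}{\delta/L_1+Ce^{-c\sqrt B}}=(4\kappa_2-o(1))B^2 .
\]
By Eq.~\eqref{eq:identity}, the regret is smaller than $\mathcal W$ by at most $B$.

\medskip\noindent\textbf{Case (iii).} Take $b=B(\lambda_2-\lambda_1)/(\lambda_1+\lambda_2)$. Then $\lambda_1(B+b)=\lambda_2(B-b)=\gamma_-B$, so Eq.~\eqref{eq:ruin} gives $r_i\le Ce^{-\gamma_-B}$ for all $i$. Reaching $-\delta$ takes at least $n$ steps. Hence $|F_n(w_1)|\,\E N\ge(1-r_1)\,n|F_n(w_1)|\ge c$. Eqs.~\eqref{eq:cycle} and~\eqref{eq:identity} give $\RegM(B,\delta)\ge ce^{\gamma_-B}$ for large $B$.

For the collapse, fix $n$ so large that $F_n'(w_i)<0$ for all $i$. In an $i$-step, $k_i(p)-k_j(p)=-F_n'(w_i)>0$ for every $j\ne i$. The normalized vector is thus $\bar e+t_i(e_i-\bar e)$, where $t_i>0$ and $e_i$ is the $i$th standard basis vector. The convex hull of these $M$ points contains a neighborhood of $\bar e$. Theorem~\ref{thm:criterion}(c) applies, with these profiles as $\mathcal F$. \qed

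\subsection{Proofs of Section~\ref{sec:further}}\label{app:further}
\begin{proof}[Proof of Corollary~\ref{cor:rules}]
(a) A $\delta$-close profile whose entries are not all equal has $k(p)\ne0$. Averaging its normalized vector over all permutations of the profile gives $\bar e$. Apply Theorem~\ref{thm:criterion}(b).

(b) By Theorem~\ref{thm:criterion}(b), a stable rule has $\bar e\notin\mathcal C_\delta(\Phi)$. So Eq.~\eqref{eq:separate} holds for some nonzero zero-sum $u$. Choose $i$ with $u_i<0$. On the stated profiles,
\[
0<\langle u,k(p)\rangle=u_i\big(\KL{\Phi(p)}{P}-\KL{\Phi(p)}{Q}\big).
\]

(c) If $\mathcal C_\delta(\Phi)$ contains no neighborhood of $\bar e$, there is a nonzero zero-sum $u$ with $\langle u,k(p)\rangle\le0$ for all $\delta$-close $p$. For small $t>0$, each of the numbers $|v_i|\sqrt{1+tu_i}$ is less than the sum of the others. They are therefore the side lengths of a closed planar polygon. Identify the plane with the zero-sum subspace of $\mathbb R^3$. We obtain vectors $a_i$ with $|a_i|^2=1+tu_i$ and $\sum_iv_ia_i=0$, where the direction of $a_i$ is arbitrary if $v_i=0$.

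For $p_i=(\frac13,\frac13,\frac13)+\varepsilon a_i$, the output $\Phi(p)$ is uniform up to $o(\varepsilon)$. Thus $k_i(p)=\frac32\varepsilon^2(1+tu_i)+o(\varepsilon^2)$, and
\[
\langle u,k(p)\rangle=\tfrac32\varepsilon^2t|u|^2+o(\varepsilon^2).
\]
For small $\varepsilon$ this is positive and $p$ is $\delta$-close, a contradiction. Apply Theorem~\ref{thm:criterion}(c).

(d) Let $q=\Phi(p)$, let $a_i=\log(p_i/q)-\E_q\log(p_i/q)$, and let $\|\cdot\|$ be the $L^2(q)$ norm. Then $\sum_iw_ia_i=0$ and $k_i(p)=\log\E_qe^{a_i}$. Each $a_i$ has oscillation at most $\Delta=\delta\|w\|_1$. The third-derivative bound from Lemma~\ref{lem:step}, applied to $t\mapsto\log\E_qe^{ta_i}$, gives
\[
\tfrac12e^{-\Delta}\|a_i\|^2\le k_i(p)\le\tfrac12e^{\Delta}\|a_i\|^2 .
\]
Put $A=\sum_{j\ge2}|w_j|$. The triangle and Cauchy--Schwarz inequalities give $w_1^2\|a_1\|^2\le A\sum_{j\ge2}|w_j|\,\|a_j\|^2$. Hence
\[
w_1^2k_1(p)\le e^{2\Delta}A\sum_{j\ge2}|w_j|\,k_j(p).
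\]
This linear inequality holds on all of $\mathcal C_\delta(\Phi)$, and it fails at $\bar e$ when $w_1>e^\Delta A$. Apply Theorem~\ref{thm:criterion}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alpha}]
Choose $p>1/2$ with $p/(1-p)=e^{\delta/2}$. At every prefix, let $\pi_1$ use $P=(p,1-p)$ and let $\pi_2=\dots=\pi_M$ use $Q=(1-p,p)$. These policies are $\delta$-close, and $S(h)=\log(\pi_1(h)/\pi_2(h))$ moves by $\pm\delta/2$. Under each base policy, $S$ is a biased random walk whose probability of returning to $0$ is some $r<1$.

Under the decoder~\eqref{eq:alpha}, $S$ is a birth--death chain, since
\[
q(\cdot|h)\propto\big(\omega P^{-\alpha}+(1-\omega)Q^{-\alpha}\big)^{-1/\alpha},\qquad
\omega=\frac{w_1e^{-\alpha S}}{w_1e^{-\alpha S}+1-w_1}.
\]
This distribution tends to $Q$ as $S\to+\infty$ and to $P$ as $S\to-\infty$. Outside a fixed interval, the probability of an outward step is therefore at most a constant below $1/2$. So the chain is recurrent. By the gambler's ruin estimate, an excursion from $0$ reaches $|S|\ge L$ with probability at most $Ce^{-cL}$.

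End the response at the $T$th return to $0$, or as soon as $|S|\ge\sqrt T$. Let $E$ be the set of responses of the first kind. Then $q(E)\ge1-CTe^{-c\sqrt T}$. For large $T$, we can cut the tree at a finite depth and keep $q(E)\ge1-\eta$. All base policies agree on each response in $E$, and $\pi_i(E)\le r^T$. Everywhere, $|S|\le B:=\sqrt T+\delta$.

Let $m=e^B\eta^{-1/\alpha}$. With $Z_0$ the normalizer, define
\[
\piref=\frac{\pi_1\,(m\mathbf 1_E+\mathbf 1_{E^c})}{Z_0},\qquad
\mathcal R_i=1-\Big(\frac{m\,\pi_i}{Z_0\,\piref}\Big)^{-\alpha},\qquad
\beta=\alpha\Big(\frac{Z_0}{m}\Big)^{\alpha}.
\]
Then $\mathcal R_i-\beta f'(\pi_i/\piref)$ is constant on $\mathcal Y$. This is the stationarity condition of the strictly concave single-objective problem, so $\pi_i$ is its exact optimum.

Every reward is $0$ on $E$. Outside $E$ we have $m\pi_i/(Z_0\piref)\ge me^{-B}=\eta^{-1/\alpha}$, so every reward lies in $[1-\eta,1]$. The conflict is thus at most $\eta$. Finally, $\pi_i(E)$ and $\piref(E)$ are at most $mr^T$, which is at most $\eta$ for large $T$. This proves the collapse. The loss is at least $1-3\eta$, since $J(\piref)\ge1-2\eta$ and $J(q)\le\eta$.
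\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:guard}]
Let $q$ and $\tilde q$ be the laws of MOD and guarded MOD. Write $G=\prod_i\pi_i^{w_i}$, and let $W(h)$ be the sum of $d$ over the proper prefixes of $h$. If no switch occurs, then $\tilde q(y)/\pi^\star(y)=Ze^{W(y)}\le e^{4B}$. If the switch occurs at $h$, then $W(h)\le4B$ and
\[
\frac{\tilde q(y)}{\pi^\star(y)}=Ze^{W(h)}\,\frac{\pi_1(y)/G(y)}{\pi_1(h)/G(h)}\le e^{6B}.
\]
Here we used that $\log(\pi_1/G)$ has oscillation at most $2B$ over prefixes and responses. This proves the first bound.

The two decoders agree until the switch, and the conditional regret of $\pi_1$ from any prefix is at most $2B$. The chain rule gives
\[
\Reg(\tilde q)\le\Reg(q)+2B\Pr\nolimits_q\big(W(y)>4B\big).
\]
Let $V=\log(q/\pi^\star)=W+\log Z$. Since $\E_qe^{-V}=1$, we have $\Reg(q)=\E_q[V-1+e^{-V}]$, and the integrand is nonnegative. When $W>4B$, Eq.~\eqref{eq:identity} gives $V>3B$. For $B\ge1$ the integrand is then at least $2B$. Hence $2B\Pr_q(W>4B)\le\Reg(q)$, which proves the second bound.
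\end{proof}

\end{document}
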